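# Breakdown of Maximum Likelihood in Reward Learning with Unknown Annotator Rationality

Claude

*Autonomous unpublished manuscript*

## Abstract

Liu, Lu and Sun (2025) learn a linear reward together with the rationality of the annotators, and give a local theory in fixed dimension. We ask what the global optimizer of their likelihood does when the number $d$ of features is large. For Gaussian features we find two sharp thresholds.

First, adding one rationality parameter for a vanishingly small category can destroy the existence of the maximum likelihood estimator, although the data are not separable. This happens when the signal-to-noise ratio of the estimated reward differences falls below a critical value. That value is always at least $4\log2$, with equality for noisy labels.

Second, with one parameter per annotator and noisy labels, the learned reward collapses below the same constant. If there are $o(d)$ annotators, every near-optimizer fits almost perfectly a coalition holding about $2d$ labels, treats almost all other labels as noise, and is asymptotically uncorrelated with the true reward. At the threshold the absolute correlation jumps from $0$ to about $0.80$. We also give the phase diagram for $O(d)$ annotators and determine which caps on the rationality prevent the collapse.

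## 1 Introduction

Reward models for large language models are trained on comparisons made by people of varying reliability. Liu, Lu and Sun (2025) multiply the reward difference in the Bradley–Terry–Luce (BTL) model by an unknown scale that depends on the annotator. They show that alternating gradient descent, started near the truth, is asymptotically equivalent to the maximum likelihood estimator (MLE) in fixed dimension. Their application has $d=2048$ features, about 34,000 training comparisons, and one-hot demographic covariates.

At such dimensions the likelihood has another way to grow. A group with fewer than about $2d$ labels is linearly separable even if it answers at random. The optimizer can bend the reward until it agrees with all of that group's labels, and then declare the group infinitely rational. This improves the fit for the group and worsens it for everyone else. We ask when the exchange pays, in two settings.

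**Example 1 (A rare category).** A BTL model has a finite MLE. We add one dummy variable, which gives a small demographic category its own rationality. Does the MLE still exist?

**Example 2 (Individual rationality).** Every annotator receives a separate scale. Does the fitted reward still carry information about the true one?

Both answers can be negative, even when the model is correct and the number of comparisons per parameter tends to infinity.

### 1.1 Major Contribution

- For Example 1, Theorem 1 gives a sharp criterion for existence. It covers proportional asymptotics with signals of constant strength, and the size of the category may diverge arbitrarily slowly.
- For Example 2, Theorem 2 gives the limiting value of the nonconvex likelihood. It also gives the correlation of every near-optimizer with the truth and the size of the coalition that it fits.
- Theorem 3 gives the threshold under any cap on the fitted rationality. A sufficiently small cap removes the collapse.

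### 1.2 Related Literature

**Heterogeneous Rationality.** Jin et al. (2020) and Liu, Lu and Sun (2025) prove local convergence of alternating gradient methods. Shejole et al. (2026) analyze an EM algorithm with bounded parameters. These works do not locate the global optimizer in our regime, and our results do not contradict them. Degenerate scale estimates are classical for Gaussian mixtures (Kiefer and Wolfowitz, 1956), as is the remedy of constraining the scales (Hathaway, 1985). Our likelihood is bounded, so a degenerate fit has to compete with the regular one.

**Existence of the MLE.** For homogeneous binary regression, existence is decided by separation. The sharp Gaussian threshold is due to Candès and Sur (2020), extending Cover (1965). Tang and Ye (2020) and Chardon, Lerasle and Mourtada (2024) give extensions and finite-sample versions. For other categorical likelihoods, Tomo, Eguchi and Yoneoka (2026) and Sablica, Hornik and Rusch (2026) give deterministic conditions that compare interior and boundary values. We carry out such a comparison exactly for random data with unknown scales. The failure that we find occurs inside the Candès–Sur existence region.

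**Projections of Gaussian Data.** Montanari and Zhou (2022) bound the Wasserstein distance of any projection of a Gaussian sample from the normal law. Our upper bound is a groupwise version of that idea. Our lower bound uses fixed-point approximate message passing, as in Bolthausen (2014) and Montanari and Zhou (2024). Montanari and Richard (2016) combine Gaussian comparison with message passing in the same way. The Hessian bound and the Moreau envelopes in Section S.2 follow the approach of Sur and Candès (2019).

### 1.3 Paper Organization

Section 2 sets up the model, and Section 3 states the inequality behind the constant $4\log2$. Section 4 contains the two thresholds. Section 5 treats caps and best-of-$N$ selection. The proofs are in the supplement.

## 2 Problem Formulation

There are $K$ groups of annotators. Group $k$ supplies $n_k$ comparisons, indexed by $I_k$, and $n=\sum_kn_k$. Comparison $i$ consists of a feature difference $z_i\in\mathbb R^d$ and a label $y_i\in\{-1,1\}$. The comparisons are independent, and
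$$\mathbb P(y_i=1\mid z_i)=\mu(\sigma_k^*\theta_*^\top z_i),\qquad i\in I_k,\qquad \mu(v)=\frac1{1+e^{-v}}.$$
We fix $\sigma_1=\sigma_1^*=1$ and let the other scales be arbitrary real numbers. This is the model $\sigma_\gamma(x)=\psi_0(x)+\gamma^\top\psi(x)$ of Liu, Lu and Sun, with $\psi_0\equiv1$ and one-hot $\psi$.

**Assumption 1.** We have $z_i\sim N(0,\Sigma)$ with $\Sigma\succ0$, and $\theta_*\ne0$. The group sizes are deterministic, $d\to\infty$, and $\min_kn_k\to\infty$.

Put $\ell(v)=\log(1+e^{-v})$ and $f(v)=\log2-\ell(v)=v/2-\log\cosh(v/2)$. An MLE is a maximizer of the likelihood ratio statistic
$$D(\theta,\sigma)=\sum_kD_k,\qquad D_k=2\sum_{i\in I_k}f(\sigma_ky_i\theta^\top z_i).$$
The *average loss* of group $k$ is $\log2-D_k/(2n_k)$. With $\|\theta\|_\Sigma^2=\theta^\top\Sigma\theta$, define
$$s_k=\sigma_k^*\|\theta_*\|_\Sigma,\qquad t_k=\sigma_k\|\theta\|_\Sigma,\qquad \rho(\theta)=\frac{\theta^\top\Sigma\theta_*}{\|\theta\|_\Sigma\|\theta_*\|_\Sigma}.$$
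These are the true signal strength, the fitted signal strength, and the correlation between fitted and true reward differences.

Throughout, $G\sim N(0,1)$ has density $\varphi$ and distribution function $\Phi$, and $v_\pm=\max(\pm v,0)$. We write w.h.p. for "with probability tending to one".

## 3 The Cost of Fitting Random Labels

For random labels and a fixed $\theta$ of unit norm, the margins $y_i\theta^\top z_i$ are standard normal. By choosing $\theta$ from the data, an optimizer can displace them by a total squared distance of about $d$. The best likelihood gain per unit of displacement is
$$\kappa(T)=\sup\left\{\frac{2\mathbb Ef(tV)}{\mathbb E(V-G)^2}:\ t\in\mathbb R,\ |t|\le T,\ 0<\mathbb E(V-G)^2<\infty\right\},\qquad 0<T\le\infty,$$
where $V$ ranges over random variables jointly distributed with $G$.

**Lemma 1.**

(a) We have $\kappa(\infty)=4\log2$.

(b) For each $\eta>0$ there is $\kappa_\eta\in(0,4\log2)$ such that $\mathbb E\ell(tV)\ge\eta$ implies $2\mathbb Ef(tV)\le\kappa_\eta\mathbb E(V-G)^2$.

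(c) We have $\kappa(T)>1$ for all $T>0$, and $\kappa(T)\downarrow1$ as $T\downarrow0$.

A small shift of many margins earns the rate $1$ familiar from Wilks' theorem. Moving all the negative margins of one group to just above zero earns the rate $4\log2$. Part (b) says that every partial fit earns strictly less.

## 4 Theoretical Results

### 4.1 Existence of the MLE

In Example 1, group 1 is the baseline and group 2 is the rare category. Let $\hat\theta_0$ be the BTL estimator computed from the baseline alone, and let $\hat H$ be the Hessian of its summed loss at $\hat\theta_0$. Define
$$\hat\Lambda=\frac{\hat\theta_0^\top\Sigma\hat\theta_0}{\operatorname{tr}(\Sigma\hat H^{-1})}.$$
For a new pair of answers, this is the mean square of the estimated reward difference divided by the mean of its Wald variance.

**Assumption 2.** We have $K=2$, $n_2=o(d)$, $s_2\to s\in\mathbb R$ and $\liminf n_1/d>1$. For some constant $C$, w.h.p. $\hat\theta_0$ exists and $\|\hat\theta_0\|_\Sigma\le C$. Moreover, $\rho(\hat\theta_0)$ converges in probability to a constant $\rho$.

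The conditions on $\hat\theta_0$ hold in the interior of the Candès–Sur existence region (Sur and Candès, 2019). Let $W$ have density $2\varphi(w)\pi(w)$, where
$$\pi(w)=\mathbb E\mu\big(|s\rho|w+s\sqrt{1-\rho^2}\,G\big).$$
Up to sign, this is the limiting law of a normalized margin of the rare category under $\hat\theta_0$. Define
$$\Lambda_c=\inf\left\{\frac{2\mathbb E\ell(tV)}{\mathbb EW_-^2-\mathbb E(V-W)^2}:\ t\in\mathbb R,\ \mathbb E(V-W)^2<\mathbb EW_-^2\right\}.$$

**Lemma 2.** We have $4\log2\le\Lambda_c\le2\log2/\mathbb EW_-^2$. In particular, $\Lambda_c=4\log2$ when $s\rho=0$.

**Theorem 1.** Under Assumptions 1 and 2, for every $\varepsilon>0$,
$$\mathbb P(\hat\Lambda>\Lambda_c+\varepsilon\text{ and no MLE exists})\to0,$$
$$\mathbb P(\hat\Lambda<\Lambda_c-\varepsilon\text{ and an MLE exists})\to0.$$

The threshold does not depend on the size of the category. If $\hat\Lambda$ stays below $4\log2\approx2.77$ by a fixed amount, the MLE fails to exist whatever the category's true rationality is. The criterion becomes fully explicit when individual labels are noisy.

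**Assumption 3.** We have $\max_k|s_k|\to0$, and
$$\frac Kd\to\alpha\in[0,\infty),\qquad\frac1{4d}\sum_kn_ks_k^2\to\tau\in(0,\infty).$$

This assumption forces $n/d\to\infty$, at no particular rate.

**Corollary 1.** Let Assumptions 1 and 3 hold, with $K=2$ and $n_2=o(d)$. Then $\hat\Lambda\to1+\tau$ and $\rho(\hat\theta_0)\to\sqrt{\tau/(1+\tau)}$ in probability. W.h.p., the MLE exists if $\tau>\tau_c$ and does not exist if $\tau<\tau_c$, where
$$\tau_c=4\log2-1.$$

#### 4.1.1 Challenges and Outline of Proof of Theorem 1

We first show that the baseline charges a quadratic price for moving the margins of the rare category. This identifies the optimal value up to $o(n_2)$ and proves existence above the threshold.

Below the threshold, that precision shows only that an optimal scale would have to be very large. To exclude every finite scale, we compare with the problem in which all labels of the category must be fitted. Using a finite scale $t$ costs order $n_2(\log t)/t$. It saves at most order $\sum_iq_i^3/t$, where the $q_i$ are the Lagrange multipliers of the constrained problem. A rotation of five observations at a time shows that $\sum_iq_i^3=O_P(n_2)$, so the cost is larger.

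### 4.2 Collapse of the Learned Reward

We turn to Example 2. Call an estimator a *near-maximizer* if its value of $D$ is within $o_P(d)$ of the supremum. Near-maximizers always exist, and they include any MLE.

**Theorem 2.** Let Assumptions 1 and 3 hold, with $\max_kn_k=o(d)$ and $\tau\ne\tau_c$. Put $\lambda=\max\{\tau,\sqrt\alpha,\tau_c\}$. The following limits hold in probability.

(a) We have $d^{-1}\sup D\to(1+\lambda)(1+\alpha/\lambda)$.

(b) Every near-maximizer satisfies
$$\rho(\hat\theta)^2\to\begin{cases}0,&\tau<\tau_c,\\[1mm] \dfrac{(\tau^2-\alpha)_+}{\tau(1+\tau)},&\tau>\tau_c.\end{cases}$$

(c) Fix any $l\in(0,\log2)$. For a near-maximizer, let $N_l$ count the comparisons in groups whose average loss is at most $l$. Then
$$\frac{N_l}d\to\begin{cases}2(1-\alpha/\tau_c^2)_+,&\tau<\tau_c,\\ 0,&\tau>\tau_c.\end{cases}$$

The limit in (c) is the same for every $l$. Apart from $o(d)$ comparisons, each annotator is therefore fitted either almost perfectly or essentially no better than a coin.

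The nonzero expression in (b) is the squared overlap of the leading singular vector in a spiked Gaussian matrix, whose threshold is $\tau=\sqrt\alpha$ (Baik, Ben Arous and Péché, 2005; Paul, 2007). Maximum likelihood has the threshold $\max\{\sqrt\alpha,\tau_c\}$ instead. Its transition is discontinuous exactly when $\alpha<\tau_c^2$.

For instance, let all annotators be identical, with $\alpha=0$ and $\tau=1.7$. By the proof of Corollary 1, the ordinary BTL estimator has limiting correlation about $0.79$ with the truth. Allowing individual scales reduces it to zero, although $n/(d+K)\to\infty$.

## 5 Capped Rationality and Best-of-$N$ Selection

### 5.1 Application to Capped Estimation

A natural remedy is to maximize $D$ subject to $\max_k|t_k|\le T$.

**Theorem 3.** Let Assumptions 1 and 3 hold, with $\max_kn_k=o(d)$. Fix $0<T<\infty$ with $\tau\ne\kappa(T)-1$. Parts (a) and (b) of Theorem 2 hold for the capped problem, with $\tau_c$ replaced by $\kappa(T)-1$.

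By Lemma 1(c), for each $\tau$ every sufficiently small cap restores the spiked-matrix overlap. When $\alpha=0$, no fixed cap works for all $\tau>0$.

### 5.2 Application to the Best-of-$N$ Policy

Suppose that $N\ge2$ new answers to a prompt have independent Gaussian features, with a common mean and covariance $\Sigma/2$. Choose the answer with the largest fitted reward. Regressing the true reward on the fitted one shows that the expected gain over a random choice is $\rho(\hat\theta)$ times the oracle's gain. Below the threshold in Theorem 2, this policy obtains a vanishing fraction of the available improvement.

All of these results concern Gaussian features and global optimization. They do not describe an early-stopped or locally initialized algorithm. We leave open the critical cases, and whether the supremum in Theorem 2 is attained.

---

# Supplementary Materials

Section S.1 proves Lemma 1. Section S.2 proves Lemma 2, Theorem 1 and Corollary 1. Section S.3 proves Theorems 2 and 3, and Section S.4 states the cited tools.

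A linear change of variables makes $\Sigma=I$. Put $x_i=y_iz_i$ and $u_*=\theta_*/\|\theta_*\|$. For $i\in I_k$, the density of $x_i$ relative to $N(0,I)$ is $2\mu(s_ku_*^\top x)\le2$. Hence $\xi_i=u_*^\top x_i$ has density $2\mu(s_k\xi)\varphi(\xi)$. The component of $x_i$ orthogonal to $u_*$ is standard Gaussian and independent of $\xi_i$. The positive constants $c,C$ may change from line to line, and $W_2$ denotes the quadratic Wasserstein distance.

## S.1 Proof of Lemma 1

**Parts (a) and (b).** By symmetry take $t\ge0$. Put $x=\mathbb E(V-G)^2$ and $G'=-G$. Let $\operatorname{Ent}$ be the binary entropy in nats. For $p\in[0,1]$,
$$\ell(v)\ge\operatorname{Ent}(p)-pv,\qquad \log2-\operatorname{Ent}(p)=\sum_{j\ge1}\frac{(2p-1)^{2j}}{2j(2j-1)}\le(2p-1)^2\log2.\tag{S1}$$
Let $p$ be a nondecreasing function of $G'$ with values in $[0,1]$. Then $\mathbb E[pV]\le-\mathbb E[pG']+\sqrt{x\mathbb Ep^2}$, and so
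$$x\le x_p:=\frac{(\mathbb E[pG'])^2}{\mathbb Ep^2}\quad\Longrightarrow\quad\mathbb Ef(tV)\le\log2\cdot\mathbb E(2p-1)^2.$$
For each $0<x<1/2$ we exhibit $p$ with $x_p\ge x$ and $\mathbb E(2p-1)^2<2x$. The computations use Gaussian integration by parts and the uniform law of $\Phi(G')$.

1. For $x\le3/(4\pi)$, take $p=\frac12+a(\Phi(G')-\frac12)$. Choose $a\in[0,1]$ so that $x_p=3a^2/\{\pi(3+a^2)\}$ equals $x$. Then $\mathbb E(2p-1)^2=a^2/3\le4\pi x/9$.
2. For $3/(4\pi)\le x\le5/(4\pi)$, take $p=\Phi(G')^2$. Then $x_p=5/(4\pi)$ and $\mathbb E(2p-1)^2=7/15<3/(2\pi)$.
3. For larger $x$, take $p=\min(G'_+/M,1)$ with $M\ge2$. Here $\mathbb E[pG']=(\frac12-\Phi(-M))/M$ and $\mathbb Ep^2\le1/(2M^2)$, so $x_p\ge\frac12-2\Phi(-M)$. Since $p(1-p)\ge G'_+/M-(G'_+/M)^2$,
$$\mathbb E(2p-1)^2\le1-\frac4{\sqrt{2\pi}M}+\frac2{M^2}\le1-\frac1{2M}.$$
As $3/4<5/(2\pi)$, the choice $M=2$ covers $x\le\frac12-2\Phi(-2)$. Otherwise choose $M$ with $x=\frac12-2\Phi(-M)$. Then $2x\ge1-4\varphi(2)/M>1-1/(4M)$.

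These bounds keep $\mathbb E(2p-1)^2/(2x)$ uniformly below $1$ on $(0,\frac12-\varepsilon]$, for each $\varepsilon>0$. For $x\ge1/2$ use $f\le\log2$, and for $x=0$ use $f(v)\le v/2$. Thus $\kappa(\infty)\le4\log2$. Equality follows by taking $V=\max(G,\varepsilon)$, letting $t\to\infty$, and then letting $\varepsilon\downarrow0$.

For (b), it remains to treat $x\ge\frac12-\varepsilon$. We may assume $\eta<\log2$. The ratio is then at most $2(\log2-\eta)/(\frac12-\varepsilon)$, which is below $4\log2$ for small $\varepsilon$.

**Part (c).** We first show that for each $\varepsilon>0$ there is $\delta>0$ such that
$$\mathbb E(V-G)^2\le\delta^2\quad\Longrightarrow\quad\sup_t2\mathbb Ef(tV)\le(1+\varepsilon)(\mathbb EV)^2.\tag{S2}$$
The inequality $\log\cosh b\ge b^2/2-b^4/12$ gives
$$\mathbb E\log\cosh(tV/2)\ge\frac{t^2}8\Big(1-\frac{t^2M^2}{24}\Big)\mathbb E\min(V^2,M^2).$$
Choose $M$ large, and then $t_0$ and $\delta$ small. For $|t|\le t_0$ we obtain $\mathbb Ef(tV)\le t\mathbb EV/2-t^2/\{8(1+\varepsilon)\}$. Since $|\mathbb EV|\le\delta$, this bound is negative at $\pm t_0$ when $\delta$ is small enough. Concavity in $t$ now gives (S2).

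If $x\le\delta^2$, then (S2) bounds the ratio defining $\kappa(T)$ by $1+\varepsilon$. If $x>\delta^2$ and $|t|\le T\le\delta$, then $2\mathbb Ef(tV)\le T\sqrt x\le x$. Hence $\limsup_{T\downarrow0}\kappa(T)\le1$.

Finally, take $V=(1-b^2)G+b$ and $t=2b$. Then $x=b^2+b^4$, while Taylor expansion gives $2\mathbb Ef(tV)=b^2+\frac32b^4+O(b^6)$. Small $b$ shows that $\kappa(T)>1$. ∎

## S.2 Proofs for Existence

### S.2.1 Proof of Lemma 2

The upper bound follows from $t=0$ and $V=W$. For the lower bound, put $\kappa=4\log2$ and
$$e_t(w)=\min_v\{\ell(tv)+\kappa(v-w)^2/2\}.$$
We must show that $\mathbb Ee_t(W)\ge\kappa\mathbb EW_-^2/2$ for all $t$.

Let $t\ge0$ and $j(w)=e_t(w)-\kappa w_-^2/2$. Lemma 1(a) gives $\mathbb Ej(G)\ge0$. The function $j$ is positive on $[0,\infty)$. On $(-\infty,0]$ it is a minimum of affine functions, hence concave, and it tends to $-\infty$. It therefore changes sign once, at some $w_0$. As $\pi(\cdot)$ is nondecreasing,
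$$\mathbb Ej(W)=2\mathbb E[\pi(G)j(G)]\ge2\pi(w_0)\mathbb Ej(G)\ge0.$$
For $t<0$ we have $\mathbb Ee_t(W)=\mathbb Ee_{|t|}(-W)\ge\mathbb Ee_{|t|}(W)$, because $e_{|t|}$ is nonincreasing and $W$ stochastically dominates $-W$. ∎

### S.2.2 The Price Charged by the Baseline

In the rest of Section S.2, write $n=n_1$ and $m=n_2$. Let $A$ and $X$ have the rows $x_i^\top$ of groups 1 and 2, respectively. Up to row signs, both are standard Gaussian matrices. Let $L_0$ be the summed baseline loss. Lemma S5 and a union bound show that, w.h.p., every nonempty set $S$ of rows satisfies
$$\|A_S\|^2\le C\{d+|S|\log(en/|S|)\}.\tag{S3}$$

For bounded $\theta$, at most $Cn/M^2$ rows have $|x_i^\top\theta|>M$. Since $\liminf n/d>1$, another union bound shows that, for small $\varepsilon$, deleting any $\varepsilon n$ rows leaves a smallest singular value of at least $c\sqrt n$. Taking $M$ large gives, w.h.p.,
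$$cnI\preceq\nabla^2L_0(\theta)\preceq CnI\qquad\text{for }\|\theta-\hat\theta_0\|\le1.$$
The upper bound holds for all $\theta$. The components orthogonal to $u_*$ give $\|\nabla L_0(0)\|\ge c\sqrt{nd}$, so $\|\hat\theta_0\|^2\ge cd/n$. Thus $\nu:=\operatorname{tr}\hat H^{-1}\asymp d/n$ and $\hat\Lambda\ge c$.

We condition on baseline data satisfying these bounds, with $\rho(\hat\theta_0)\to\rho$. By passing to subsequences, it suffices to prove Theorem 1 when $\hat\Lambda\to\Lambda\in(0,\infty]\setminus\{\Lambda_c\}$. The statements below hold w.h.p. over $X$.

Rescale by setting $\vartheta=\theta/\sqrt\nu$, $\vartheta_0=\hat\theta_0/\sqrt\nu$ and $R(\vartheta)=L_0(\theta)-L_0(\hat\theta_0)$. Then $\|\vartheta_0\|^2=\hat\Lambda$. An MLE is a minimizer over $\mathbb R^d\times\mathbb R$ of
$$J(\vartheta,t)=R(\vartheta)+\sum_{i\in I_2}\ell(tx_i^\top\vartheta).$$
The matrix $H=\nabla^2R(\vartheta_0)$ has $\operatorname{tr}H^{-1}=1$. By convexity, on any set $\{R\le C_0m\}$ with $C_0$ fixed,
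$$\|\vartheta-\vartheta_0\|\le C\sqrt{m/d},\qquad cdI\preceq\nabla^2R\preceq CdI.\tag{S4}$$
All $m$ singular values of $X$ are $(1+o(1))\sqrt d$.

**Lemma S1.** Fix $C_0$.

(a) Uniformly on $\{R\le C_0m\}$, we have $R(\vartheta)\ge\frac12\|X(\vartheta-\vartheta_0)\|^2-o(m)$.

(b) Uniformly over $\|\Delta\|\le C_0\sqrt m$, there is $\vartheta$ with $X(\vartheta-\vartheta_0)=\Delta$ and $R(\vartheta)=\frac12\|\Delta\|^2+o(m)$.

*Proof.* Put $U=H^{-1}X^\top$ and $\tilde A=\sqrt\nu A$. Then $\|U\|\le C/\sqrt d$ and $\|\tilde A\|\le C\sqrt d$. The signs of the rows of $X$ do not affect the operator norms below, so we may treat $X$ as Gaussian when bounding them.

For a unit vector $q$, the variable $q^\top XUq$ is a weighted sum of independent $\chi_1^2$ variables. The weights sum to one and are at most $C/d$. Bernstein's inequality and a net of size $9^m$ give $\|XU-I\|\to0$.

We claim that, uniformly over $\|q\|\le C\sqrt m$,
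$$\|\nabla R(\vartheta_0+Uq)-X^\top q\|=o(\sqrt{dm}).\tag{S5}$$
Let $b=\tilde AUq$, so that $\|b\|\le C\sqrt m$. By Taylor expansion of $\ell'$, the vector in (S5) equals $\tilde A^\top e$, where $|e_i|\le\min(b_i^2,|b_i|)$. Fix a small $\varepsilon>0$. At most $j=\lceil Cm/\varepsilon^2\rceil=o(d)$ coordinates have $|b_i|>\varepsilon$.

For $|S|=j$, (S3) gives $\|\tilde A_SH^{-1}\|^2\le Cn^{-1}\log(en/j)$. This matrix has rank at most $j$ and is independent of $X$. Lemma S5 and a union bound over $S$ yield
$$\max_{|S|=j}\|\tilde A_SU\|^2\le C(j/n)\log^2(en/j)\to0.$$
Hence $\|e\|\le C\varepsilon\sqrt m+o(\sqrt m)$, which proves (S5).

Integrating (S5) along a segment gives $R(\vartheta_0+Uq)=\|q\|^2/2+o(m)$. Taking $q=(XU)^{-1}\Delta$ proves (b). For (a), take $q=X(\vartheta-\vartheta_0)$. Convexity, (S4) and (S5) give
$$R(\vartheta)\ge R(\vartheta_0+Uq)+q^\top(q-XUq)-o(m)=\|q\|^2/2-o(m).\qquad∎$$

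### S.2.3 Proof of Theorem 1

Replacing $(X,t)$ by $(-X,-t)$ if necessary, assume $s\rho\ge0$. The empirical law of the entries of $w=X\vartheta_0/\|\vartheta_0\|$ then converges in $W_2$ to the law of $W$. Put $w_*=\mathbb EW_-^2$, and note that $w_*\le\mathbb EW_+^2$.

**Step 1: existence when $\Lambda>\Lambda_c$.** Suppose first that $\Lambda<\infty$. By the definition of $\Lambda_c$, there are $t$, $V$ and $\varepsilon>0$ with
$$\mathbb E\ell(tV)+\tfrac\Lambda2\mathbb E(V-W)^2\le\tfrac\Lambda2w_*-2\varepsilon.$$
We may take $V$ to be the pointwise minimizer, which is a Lipschitz function of $W$. Apply this function to the entries of $w$ and use Lemma S1(b). Since also $J(\vartheta_0,0)=m\log2$, the set $\{J\le J_0\}$ is nonempty for
$$J_0=m\min\{\log2,\ \Lambda w_*/2-\varepsilon\}.$$
If $\Lambda=\infty$, take $J_0=m\log2$.

In both cases, Lemma S1(a) shows that the compact set $\{R\le J_0\}$ contains no $\vartheta$ with $X\vartheta\ge0$ or $X\vartheta\le0$. On this set, $J\to\infty$ uniformly as $|t|\to\infty$. Therefore $\{J\le J_0\}$ is compact, and an MLE exists.

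**Step 2: a minimizer must have large $|t|$ when $\Lambda<\Lambda_c$.** Put $R_\pm=\min\{R(\vartheta):\pm X\vartheta\ge0\}$. Lemma S1 gives $R_\pm=m\Lambda\mathbb EW_\mp^2/2+o(m)$. Since $X$ has full row rank, the constraints can be made strict by an arbitrarily small perturbation. Letting $t\to\pm\infty$ gives
$$\inf J\le\min(R_+,R_-).\tag{S6}$$

Suppose that $(\vartheta,t)$ minimizes $J$, and let $L$ be the average loss of group 2 there. Put $v=X\vartheta/\|\vartheta_0\|$ and $x=\|v-w\|^2/m$, which is bounded by (S4). Couple the empirical law of $w$ optimally with $W$. The definition of $\Lambda_c$ then gives $2L\ge\Lambda_c(w_*-x)-o(1)$. By Lemma S1(a),
$$J/m\ge\Lambda x/2+L-o(1)\ge\Lambda w_*/2+(1-\Lambda/\Lambda_c)L-o(1).$$
Comparison with (S6) forces $L=o(1)$. Jensen's inequality gives $L\ge\ell(|t|\|X\vartheta\|/\sqrt m)\ge\ell(C|t|)$. Hence there is a deterministic $t_d\to\infty$ such that, w.h.p., every minimizer has $|t|\ge t_d$.

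We now exclude $t\ge t_d$. The same argument applied to $-X$ excludes $t\le-t_d$.

**Step 3: many multipliers have constant size.** Let $\vartheta_+$ attain $R_+$. There is a unique $q\ge0$ such that $\nabla R(\vartheta_+)=X^\top q$, and it satisfies $q_ix_i^\top\vartheta_+=0$. By (S4), $\|q\|\le C\sqrt m$. Convexity gives
$$cm\le R_+\le\nabla R(\vartheta_+)^\top(\vartheta_+-\vartheta_0)=-q^\top X\vartheta_0.$$
Also $\|X\vartheta_0\|_4^4\le Cm$. If $N(a)$ counts the indices with $q_i>a$, Hölder's inequality gives
$$cm\le Cam+Cm^{3/4}N(a)^{1/4}.$$
Together with $\|q\|^2\le Cm$, this yields constants $0<a_1<a_2$ for which at least $cm$ multipliers lie in $[a_1,a_2]$.

**Step 4: a third-moment bound.** For distinct indices $I=(i_0,\dots,i_4)$ in $I_2$, put
$$Y_I=\frac{q_{i_0}^3}{(q_{i_1}^2+\dots+q_{i_4}^2)^{3/2}}$$
if all five multipliers are positive, and $Y_I=0$ otherwise. Let $\tilde q\in\mathbb R^5$ be their multipliers in the problem where these five constraints are equalities and the other constraints are unchanged. When $Y_I>0$, the two problems have the same solution and $q_I=\tilde q$.

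Replace the five rows $X_I$ by independent standard Gaussian rows. By the density bound, the expectation of a nonnegative variable under the original law is at most $2^5$ times its expectation under the new law.

For an orthogonal $5\times5$ matrix $O$, the map $X_I\mapsto OX_I$ preserves the new law. It leaves the equality constraints and their solution unchanged, and it sends $\tilde q$ to $O\tilde q$. Thus $\tilde q$ is spherically symmetric under the new law. It follows that
$$\mathbb EY_I\le2^5\,\mathbb E|G|^3\;\mathbb E(\chi_4^2)^{-3/2}<\infty.$$
Therefore $\sum_IY_I=O_P(m^5)$. Restricting $i_1,\dots,i_4$ to the indices found in Step 3 gives $\sum_IY_I\ge cm^4\sum_iq_i^3$. Hence $\sum_iq_i^3=O_P(m)$.

**Step 5: no large finite $t$ is optimal.** Use the first inequality of (S1) with $p_i=\min(q_i/t,1/2)$, and put $q_i'=(q_i-t/2)_+$. Strong convexity (S4) and complementary slackness give
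$$\begin{aligned}J(\vartheta,t)-R_+&\ge\sum_i\operatorname{Ent}(p_i)+q'^\top X(\vartheta-\vartheta_+)+cd\|\vartheta-\vartheta_+\|^2\\&\ge\sum_i\operatorname{Ent}(p_i)-C\|q'\|^2.\end{aligned}$$
We have $\|q'\|^2\le2\sum_iq_i^3/t$. Steps 3 and 4 therefore give, simultaneously for all $t\ge t_d$,
$$J(\vartheta,t)-R_+\ge\frac mt\{ca_1\log(t/a_2)-O_P(1)\}.$$
W.h.p. this is positive, which contradicts (S6). ∎

### S.2.4 Proof of Corollary 1

Here $n/d\to\infty$ and $ns_1^2/(4d)\to\tau$. If $\|\theta\|\le C\sqrt{d/n}$, only $O(d/\varepsilon^2)=o(n)$ rows have $|x_i^\top\theta|>\varepsilon$. By (S3) and Lemma S5, $\nabla^2L_0(\theta)=\frac n4(I+o_P(1))$ in operator norm, uniformly on this ball.

Next, $\mathbb E\xi_i=\mathbb E[G\tanh(s_1G/2)]=(1+o(1))s_1/2$. So $\bar x=(nd)^{-1/2}\sum_{i\in I_1}x_i$ has component $\sqrt\tau+o_P(1)$ along $u_*$, and its orthogonal component has norm $1+o_P(1)$. Since $\nabla L_0(0)=-\sqrt{nd}\,\bar x/2$, convexity shows that $\hat\theta_0$ exists w.h.p. and equals $2\sqrt{d/n}\,(\bar x+o_P(1))$.

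Finally, $\nu=(1+o_P(1))4d/n$. This gives the stated limits and verifies Assumption 2 with $s=0$. Theorem 1 and Lemma 2 complete the proof. ∎

## S.3 Proofs of Theorems 2 and 3

We treat both theorems together, with $T\in(0,\infty]$ and $\kappa=\kappa(T)$. Now $X$ contains all $n$ rows $x_i^\top$. Taking $u_*$ as the first coordinate vector, write $X=[\xi,Z]$. For a unit vector $u=(\rho,w)$ the margins are $v=Xu=\rho\xi+Zw$, and
$$D_k=2\sum_{i\in I_k}f(t_kv_i),\qquad |t_k|\le T.$$
The normalization $\sigma_1=1$ means $t_1>0$. We may drop it, by continuity and the symmetry $(u,t)\mapsto(-u,-t)$.

Put $r=\sqrt{1-\rho^2}$. For $v\in\mathbb R^n$, let $v_{[k]}$ be its restriction to $I_k$, and let $\bar v_k=n_k^{-1/2}\sum_{i\in I_k}v_i$. We have $\mathbb E\xi_i=(1+o(1))s_k/2$, $\mathbb E\xi_i^2=1$ and $\operatorname{Var}(\bar\xi_k^2)\le C(1+n_ks_k^2)$. Hence
$$\|\bar\xi\|^2/d\to\tau+\alpha\quad\text{in probability}.\tag{S7}$$

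### S.3.1 The Limiting Problem

For $x,B\ge0$ with $x+B\le1$, define
$$F(x,B)=\big(\sqrt{\tau x+\alpha}+\sqrt{1-x-B}\big)^2+\kappa B.$$
Let $\lambda=\max\{\tau,\sqrt\alpha,\kappa-1\}$ and $F_*=(1+\lambda)(1+\alpha/\lambda)$. The inequality $(\sqrt a+\sqrt b)^2\le(1+1/\lambda)a+(1+\lambda)b$ gives
$$F(x,B)\le F_*-(1+\lambda)(1-\tau/\lambda)x-(1+\lambda-\kappa)B,$$
with equality exactly when $\lambda^2(1-x-B)=\tau x+\alpha$. Thus $\max F=F_*$, and the unique maximizer is
$$(x_*,B_*)=\begin{cases}\Big(\dfrac{(\tau^2-\alpha)_+}{\tau(1+\tau)},\,0\Big),&\tau>\kappa-1,\\[2mm] \Big(0,\,\big(1-\alpha/(\kappa-1)^2\big)_+\Big),&\tau<\kappa-1.\end{cases}$$

### S.3.2 Lower Bound

**Lemma S2.** For $0<\kappa'<\kappa(T)$, there are a finite $t\in(0,T]$ and a smooth, positive, $1$-Lipschitz function $\Delta$ such that
$$2\mathbb Ef\big(t(G+\Delta(G))\big)>\kappa'\mathbb E\Delta(G)^2,\qquad\mathbb E\Delta'(G)^2\le\mathbb E\Delta(G)^2.$$

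*Proof.* We may assume $T<\infty$, since $\kappa(\infty)=\sup_{T<\infty}\kappa(T)$. The function
$$M(t)=\mathbb E\max_\delta\{2f(t(G+\delta))-\kappa'\delta^2\}$$
vanishes at zero and has a positive maximum on $[0,T]$. Let $t>0$ attain it, and let $\Delta(G)$ be the inner maximizer. Then $\kappa'\Delta=tf'(t(G+\Delta))>0$, and implicit differentiation gives $-1\le\Delta'\le0$. By the envelope theorem, $M'(t)\ge0$ reads $\mathbb E[(G+\Delta)\Delta]\ge0$. Hence
$$\mathbb E\Delta^2\ge-\mathbb E[G\Delta]=-\mathbb E\Delta'\ge\mathbb E(\Delta')^2.\qquad∎$$

We now prove that $\sup D\ge dF_*-o_P(d)$. Fix $\rho\in(0,1)$, $B\in(0,r^2)$, $\kappa'\in(0,\kappa)$ and $0<\varepsilon<\min(1,T/4)$. Take $t$ and $\Delta$ from Lemma S2.

**Step 1: the direction.** Choose a deterministic coalition of groups holding $Bd/\mathbb E\Delta^2+o(d)$ comparisons. This is possible because $n/d\to\infty$ and $\max_kn_k=o(d)$. The coalition has $o(d)$ groups and contributes $o(d)$ to $\sum_kn_ks_k^2$. So (S7) and $K/d\to\alpha$ remain valid for the other groups.

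Form a standard Gaussian matrix $\tilde Z$ from the coalition's rows of $Z$ and one row $n_k^{-1/2}\sum_{i\in I_k}Z_i$ for each other group. Define a map $\Psi$ coordinatewise on these two types of rows by
$$\Psi_i(b)=\Delta(\rho\xi_i+b),\qquad\Psi_k(b)=\beta(\rho\bar\xi_k+b),\qquad\beta^2=\frac{r^2-B}{\tau\rho^2+\alpha}.$$
Condition on $\xi$. Along subsequences, we may assume that (S7) holds for the other groups and that the coalition's empirical law of $\xi_i$ tends to $N(0,1)$ in $W_2$. The limits required in Lemma S4 then exist. Summing over all rows $a$ of $\tilde Z$,
$$\frac1d\sum_a\mathbb E\Psi_a(rG)^2\to B+\beta^2(\tau\rho^2+\alpha)=r^2,\qquad\lim\frac1d\sum_a\mathbb E\Psi_a'(rG)^2\le B+\beta^2\alpha\le r^2.$$
Run the iteration of Lemma S4 with the matrix $\tilde Z$.

For centered, jointly Gaussian $Y,Y'$ of equal variance and Lipschitz $\psi$,
$$\mathbb E(\psi(Y)-\psi(Y'))^2\le\mathbb E(Y-Y')^2\,\mathbb E\psi'(Y)^2.$$
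This follows from the Hermite expansion and the bound $1-a^j\le j(1-a)$ for $|a|\le1$. The mean squared differences of successive Gaussian iterates therefore contract by the factor $r^2<1$. Thus
$$d^{-1}\|\tilde Zw^j-b^j-\Psi(b^j)\|^2=d^{-1}\|\Psi(b^{j-1})-\Psi(b^j)\|^2\le2r^{2j}+o_P(1).\tag{S8}$$
Put $u=(\rho,w^j)$ and $v=Xu$, so that $\|u\|\to1$. Below, $o_j(1)$ denotes a deterministic quantity that tends to zero as $j\to\infty$.

**Step 2: the coalition.** Give each of its groups the scale $t$. By (S8) and Lemmas S2 and S4, their total contribution to $D/d$ is at least $\kappa'B-o_j(1)-o_P(1)$.

**Step 3: the other groups.** All sums in this step run over these groups. Let $\tilde v_k$ be $\bar v_k$ clipped to $[-\varepsilon\sqrt{n_k},\varepsilon\sqrt{n_k}]$. By (S8) and Lemma S4, the Gaussian counterpart of $\bar v_k$ is $Y_k=(1+\beta)(\rho\bar\xi_k+rG)$.

Averaging also over $\xi$, the variable $Y_k$ has mean $o(\sqrt{n_k})$ and bounded fourth central moment. So $\mathbb E[Y_k^2;|Y_k|>\varepsilon\sqrt{n_k}]\le C/(\varepsilon^2n_k)$, and clipping is negligible. Consequently both $d^{-1}\sum\tilde v_k^2$ and $d^{-1}\sum\bar v_k^2$ are within $o_j(1)+o_P(1)$ of
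$$(1+\beta)^2(\tau\rho^2+\alpha)=\big(\sqrt{\tau\rho^2+\alpha}+\sqrt{r^2-B}\big)^2.\tag{S9}$$

Take $t_k=2\tilde v_k/\sqrt{n_k}$, and let $P_k$ be the centering projection on $\mathbb R^{I_k}$. The bound $f(b)\ge b/2-b^2/8$ gives
$$D_k\ge2\tilde v_k^2-\varepsilon^2\bar v_k^2-\tilde v_k^2\|P_kv_{[k]}\|^2/n_k.$$
The centered blocks of $Z$ are independent of $(\xi,\tilde Z)$. We may therefore write $P_kv_{[k]}=P_k(\rho\xi_{[k]}+\|w^j\|g_{[k]})$, with an independent standard Gaussian vector $g$. Its squared norm is at most $\|u\|^2\Gamma_k$, where $\Gamma_k$ is the largest eigenvalue of the Gram matrix of $\xi_{[k]}$ and $g_{[k]}$.

That Gram matrix has mean $n_kI_2$, and fourth moments give $\mathbb E(\Gamma_k-(1+\varepsilon)n_k)_+\le C/(\varepsilon^3n_k)$. Since $\tilde v_k^2/n_k\le\varepsilon^2$ and $K=O(d)$,
$$\sum D_k\ge(1-\varepsilon)\sum\tilde v_k^2-\varepsilon^2\sum\bar v_k^2-o_P(d).$$

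**Step 4: conclusion.** Normalize $u$, keep the scale $t$ on the coalition, and multiply the other scales by $\|u\|$. This respects the cap w.h.p. and changes $D$ by $o_P(d)$. Combine Steps 2 and 3 with (S9), and let $j\to\infty$, $\varepsilon\downarrow0$ and $\kappa'\uparrow\kappa$. We get $\sup D/d\ge F(\rho^2,B)-o_P(1)$. Continuity of $F$ gives the claim.

### S.3.3 Upper Bound

Let $g\in\mathbb R^n$ and $h\in\mathbb R^{d-1}$ be standard Gaussian vectors, independent of each other and of $\xi$. Call $(\rho,v)$ *admissible* if
$$v=\rho\xi+rg+\delta\quad\text{with}\quad\|\delta\|\le r\|h\|.$$
Apply Lemma S3 conditionally on $\xi$. For every $\sigma$-compact set $\mathcal A\subset[-1,1]\times\mathbb R^n$,
$$\mathbb P\{(u_*^\top u,Xu)\in\mathcal A\text{ for some unit }u\}\le2\,\mathbb P\{\mathcal A\text{ contains an admissible pair}\}.\tag{S10}$$

Let $\omega_k$ be the $W_2$ distance from the empirical law of $(\xi_i,g_i)_{i\in I_k}$ to $N(0,I_2)$. We have $\max_k\mathbb E\omega_k\to0$, because $\min_kn_k\to\infty$ and $\max_k|s_k|\to0$. Define $\zeta=\zeta_d\to0$ by
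$$\zeta^2=\max_k\mathbb E\omega_k+(\min_kn_k)^{-1/4}.$$
Call group $k$ *irregular* if $\omega_k>\zeta^2$. The variable $\omega_k$ is an $n_k^{-1/2}$-Lipschitz function of the sample, and $\mu$ is log-concave. By Lemma S5, the group is irregular with probability at most $e^{-\sqrt{n_k}/2}$. Since $K=O(d)$, irregular groups hold $o_P(d)$ comparisons.

By (S7), uniformly in $\rho$,
$$\|\rho\bar\xi+r\bar g\|^2/d=\tau\rho^2+\alpha+o_P(1),\qquad\|h\|^2/d=1+o_P(1).$$
Work on events of probability tending to one on which all these error terms are bounded by deterministic null sequences. The rest of the argument is deterministic, and uniform over admissible pairs and scales $|t_k|\le T$.

Call a regular group *heavy* if $\|\delta_{[k]}\|>\zeta\sqrt{n_k}$, and *light* otherwise. Put
$$B=\|h\|^{-2}\sum_{\rm heavy}\|\delta_{[k]}\|^2\le r^2.$$
For a regular group, the empirical law of $v_{[k]}$ is within $W_2$ distance $\zeta^2+\|\delta_{[k]}\|/\sqrt{n_k}$ of $N(0,1)$.

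For a heavy group, the definition of $\kappa$ therefore gives
$$e_k:=\kappa(1+\zeta)^2\|\delta_{[k]}\|^2-D_k\ge0.$$
For a light group, (S2) gives $D_k\le(1+o(1))\bar v_k^2$. By the triangle inequality,
$$\Big(\sum_{\rm light}\bar v_k^2\Big)^{1/2}\le\|\rho\bar\xi+r\bar g\|+\sqrt{r^2-B}\,\|h\|.$$
Irregular groups contribute at most $o(d)$, since $f\le\log2$. Adding the three contributions, we obtain
$$\frac Dd\le F(\rho^2,B)-\frac1d\sum_{\rm heavy}e_k+o(1).\tag{S11}$$

### S.3.4 Completion of the Proof

Consider any sequence of admissible pairs and scales with $D\ge dF_*-o(d)$. By (S11) and the uniqueness of the maximizer of $F$,
$$D/d\to F_*,\qquad(\rho^2,B)\to(x_*,B_*),\qquad\sum_{\rm heavy}e_k=o(d).$$
In particular, $\sum_{\rm heavy}D_k=\kappa B_*d+o(d)$.

Now let $T=\infty$ and $0<\eta<l$. By Lemma 1(b), a heavy group with average loss at least $\eta$ has $e_k\ge(\kappa-\kappa_\eta)\|\delta_{[k]}\|^2$. Such groups therefore satisfy $\sum|D_k|=o(d)$. They contribute $o(d)$ to $N_l$, because a group counted in $N_l$ has $D_k\ge2(\log2-l)n_k$. Irregular groups also contribute $o(d)$. Light groups eventually contribute nothing, since their $D_k$ is at most $o(n_k)$.

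The remaining heavy groups are all counted in $N_l$. Their total gain is $4\log2\cdot B_*d+o(d)$, and each satisfies $2(\log2-\eta)\le D_k/n_k\le2\log2$. Hence
$$2B_*-o(1)\le\frac{N_l}d\le\frac{2B_*\log2}{\log2-\eta}+o(1).$$
Letting $\eta\downarrow0$ gives $N_l/d\to2B_*$.

It remains to transfer these conclusions to the data. Fix $\varepsilon>0$. Let $\mathcal A$ be the set of pairs $(\rho,v)$ for which some scales $|t_k|\le T$ give $D\ge d(F_*-\varepsilon')$ while missing one of the asserted limits by more than $\varepsilon$. This set is $\sigma$-compact, being the projection of a finite union of locally closed sets.

The preceding argument shows that, for some $\varepsilon'>0$, w.h.p. $\mathcal A$ contains no admissible pair. By (S10), w.h.p. it contains no pair $(u_*^\top u,Xu)$. By Section S.3.2, every near-maximizer has $D\ge d(F_*-\varepsilon')$ w.h.p. Theorems 2 and 3 follow. ∎

## S.4 Supporting Lemmas

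**Lemma S3** (Gordon, 1988). Let $Z\in\mathbb R^{N\times p}$, $g\in\mathbb R^N$ and $h\in\mathbb R^p$ have independent standard normal entries. For compact $\mathcal K\subset\mathbb R^p\times\mathbb R^N$,
$$\mathbb P\Big\{\min_{(w,b)\in\mathcal K}\max_{\|q\|=1}q^\top(Zw-b)\le0\Big\}\le2\,\mathbb P\Big\{\min_{(w,b)\in\mathcal K}\max_{\|q\|=1}\big[q^\top(\|w\|g-b)+h^\top w\big]\le0\Big\}.$$
Evaluating the maxima and taking increasing unions, we obtain, for $\sigma$-compact $\mathcal K$,
$$\mathbb P\{\exists(w,b)\in\mathcal K:Zw=b\}\le2\,\mathbb P\big\{\exists(w,b)\in\mathcal K:\big\|b-\|w\|g\big\|\le\|w\|\|h\|\big\}.$$

**Lemma S4** (Berthier, Montanari and Nguyen, 2020, Theorem 1, rescaled and with one nonlinearity equal to the identity). Let $Z$ be an $N\times p$ standard Gaussian matrix, with $N/p$ tending to a positive finite limit. Let $\Psi:\mathbb R^N\to\mathbb R^N$ be deterministic and uniformly Lipschitz. Suppose that $p^{-1}\mathbb E\langle\Psi(Y),\Psi(Y')\rangle$ has a finite limit whenever $(Y,Y')$ has i.i.d. centered Gaussian coordinate pairs with a fixed covariance. Suppose also that $p^{-1}\mathbb E\|\Psi(Y)\|^2\to r^2>0$ for $Y\sim N(0,r^2I)$. From a deterministic $w^0$ of norm $r$, with $\Psi(b^{-1})=0$, iterate
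$$b^j=Zw^j-\Psi(b^{j-1}),\qquad w^{j+1}=p^{-1}\big\{Z^\top\Psi(b^j)-\mathbb E[\operatorname{div}\Psi(Y)]\,w^j\big\}.$$
For fixed $j$, in probability, $\|w^j\|\to r$ and
$$\phi(b^0,\dots,b^j)-\mathbb E\phi(Y^0,\dots,Y^j)\to0$$
for every deterministic sequence of functions satisfying
$$|\phi(a)-\phi(a')|\le C\Big(1+\frac{\|a\|+\|a'\|}{\sqrt N}\Big)\frac{\|a-a'\|}{\sqrt N}.$$
Here $(Y^0,Y^1,\dots)$ is centered Gaussian with i.i.d. coordinates of variance $r^2$, the vector $Y^0$ is independent of the others, and
$$\mathbb E[Y_1^{j+1}Y_1^{l+1}]=\lim p^{-1}\mathbb E\langle\Psi(Y^j),\Psi(Y^l)\rangle.$$

**Lemma S5** (Standard concentration bounds). For $N\ge p$, all singular values of an $N\times p$ standard Gaussian matrix lie within $\sqrt p+x$ of $\sqrt N$, with probability at least $1-2e^{-x^2/2}$. If a random vector $Y$ has a log-concave density relative to the standard Gaussian law and $\phi$ is $L$-Lipschitz, then
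$$\mathbb P\{\phi(Y)>\mathbb E\phi(Y)+x\}\le e^{-x^2/(2L^2)}.$$
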